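# Stochastic Newton and Cubic Newton Methods Converge Globally with $n$ Times Less Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little regularization the stochastic Newton (SN) and stochastic cubic Newton (SCN) methods of Kovalev, Mishchenko and Richtárik need in order to converge almost surely from every starting point. For generalized linear models with $n$ samples of norm at most $R$, under a growth condition on the loss, the critical ridge parameter of SN is exactly $\delta R^2/n$, where $\delta$ is an explicit constant of the loss. For logistic regression $\delta\approx0.087$. For probit regression $\delta=0$, so every positive ridge parameter works, although Newton's method can cycle. For SCN with $H$-Lipschitz Hessians in dimension $d$, a cubic coefficient of order $Hd\log^6(n)/n$ suffices whatever the condition number $\kappa$, and $H/(128n)$ does not. Every positive coefficient suffices exactly when $n\ge\kappa-1$.

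## 1 Introduction

Empirical risk minimization leads to problems of the form

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big]. \tag{1}$$

Newton's method is very fast near the solution, but it can cycle when started far away. Regularization repairs this. One can add a large ridge term to the objective, or add a cubic term to the model with a coefficient $M$ at least the Lipschitz constant $H$ of the Hessian [12].

Kovalev, Mishchenko and Richtárik [5] introduced SN and SCN, which store one Taylor model per summand and refresh one random model per iteration. Their theory is local. They also observed experimentally that SCN tolerates much smaller $M$ than its deterministic counterpart. They compared this with the first-order method MISO, whose penalty can be reduced by a factor of $n$ [3, 7, 13]. This suggests our question: *how little regularization makes these two methods globally convergent?*

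Known global results do not answer it. Those for cyclic incremental Newton methods rely on a stepsize [4, 14]. The analysis of SN in [17] assumes star-convexity of an auxiliary function. The analysis in [6] covers SCN, but needs the models to be upper bounds, which it ensures by taking $M\ge H$. The recent optimal and near-optimal complexity bounds for finite sums [16, 18] concern other algorithms.

*We leave SN and SCN unchanged and show that both need about $n$ times less regularization than their deterministic versions.* Two of our thresholds are exact, and the third is tight up to logarithms in fixed dimension. We also show that a cyclic order does not enjoy the ridge threshold.

We do not use a Lyapunov function to show that the random iterates approach the solution. We construct an order of refreshes that leads there, and show that the random order eventually follows it for long enough. This passage from control to probability is standard for Markov chains [9], so the work lies in finding the order. One construction adapts the recursion behind Murty's least-index rule [11]. The other combines it with random halving, as used in discrepancy theory [8]. This approach gives no polynomial bound on the time needed to reach the region of fast local convergence, and we claim none.

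### 1.1 Basic definitions and notation

Throughout, each $f_i$ is twice continuously differentiable with $\nabla^2f_i\succeq\mu I$, where $\mu>0$, and $x^\star$ solves (1). We call $f_i$ *$L$-smooth* if $\nabla^2f_i\preceq LI$, and then write $\kappa=L/\mu$. For $M\ge0$, the model of $f_i$ at $z$ is

$$m_i(x;z)=f_i(z)+\langle\nabla f_i(z),x-z\rangle+\tfrac12\|x-z\|^2_{\nabla^2f_i(z)}+\tfrac M6\|x-z\|^3,$$

where $\|x\|_B^2=x^\top Bx$. Its error is $e_i(x;z)=f_i(x)-m_i(x;z)$. If $\nabla^2f_i$ is $H$-Lipschitz, Taylor's formula gives

$$|e_i(x;z)|\le\tfrac{H+M}6\|x-z\|^3,\qquad\|\nabla e_i(x;z)\|\le\tfrac{H+M}2\|x-z\|^2. \tag{2}$$

A *table* is a tuple $w=(w_1,\dots,w_n)$ of points in $\mathbb R^d$. Put $w^\star=(x^\star,\dots,x^\star)$ and

$$X(w)=\arg\min_x\sum_{i=1}^nm_i(x;w_i).$$

Let $T_i(w)$ be the table obtained by replacing $w_i$ with $X(w)$. By strong convexity, $X$ and $T_i$ are continuous. Both methods produce iterates $x^{k+1}=X(w^k)$ from a sequence of tables $w^k$.

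**Definition 1 (Global convergence).** A method *converges globally* if $w^k\to w^\star$ almost surely from every initial table. It *gets stuck* if, from some initial table, $\inf_k\|x^k-x^\star\|>0$ for every sequence of indices.

**Definition 2 (Bounded intercepts).** The problem has *bounded intercepts* if $\sup_z\|\nabla^2f_i(z)z-\nabla f_i(z)\|<\infty$ for every $i$.

## 2 Stochastic Newton method

SN is the case $M=0$, in which

$$X(w)=\Big[\sum_i\nabla^2f_i(w_i)\Big]^{-1}\sum_i\big(\nabla^2f_i(w_i)w_i-\nabla f_i(w_i)\big). \tag{3}$$

> **Algorithm 1 (SN [5], batch size one).** Choose a table $w^0$. For $k=0,1,\dots$, compute $x^{k+1}=X(w^k)$, draw $i_k\in\{1,\dots,n\}$ uniformly and independently of the past, and set $w^{k+1}=T_{i_k}(w^k)$.

A *generalized linear model* (GLM) has $f_i(x)=\phi_i(a_i^\top x)+\frac\lambda2\|x\|^2$, with convex $\phi_i\in C^2$ and $\lambda>0$. Its intercepts are bounded if each $t\phi_i''(t)-\phi_i'(t)$ is bounded. The following quantity determines the threshold.

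**Definition 3 (Defect).** The *defect* of a loss $\phi$ is

$$\delta(\phi)=\sup_{s<t}\Big[\frac{\phi'(t)-\phi'(s)}{t-s}-\phi''(s)-\phi''(t)\Big]_+ .$$

### 2.1 Global convergence analysis

**Theorem 1.** *Assume one of the following:*

*(a) the problem is a GLM and $n\lambda>\delta(\phi_i)\|a_i\|^2$ for all $i$;*

*(b) every $f_i$ is $L$-smooth and $n\ge\kappa-1$.*

*Then from every initial table, almost surely, either $w^k\to w^\star$ or $\|w^k\|\to\infty$. If the intercepts are bounded, SN converges globally, and $\mathbb E\|x^k-x^\star\|^2\le Cq^k$ for $k\ge1$. Here $C$ and $q<1$ depend on the problem but not on $w^0$.*

If $\phi''$ is monotone, its mean over an interval is at most its value at one endpoint, so $\delta(\phi)=0$. This covers the probit loss $-\log\Phi(t)$, where $\Phi$ is the standard normal distribution function. For the logistic loss $\log(1+e^{-t})$,

$$\delta=\max_{t>0}\Big[\frac{\tanh(t/2)}{2t}-\frac1{1+\cosh t}\Big]\approx0.087. \tag{4}$$

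Both losses have bounded intercepts. Section B.4 verifies these facts. Thus SN converges globally on every ridge probit problem. It also does so on every logistic problem with $\|a_i\|\le1$ and the common choice $\lambda=1/n$.

Condition (a) is sharp for every loss and every $n$. Sharpness of (b) is part of Theorem 5.

**Theorem 2.** *Let $\phi\in C^2$ be convex and let $0<n\lambda<\delta(\phi)R^2$. For some offset $b$, SN gets stuck on a one-dimensional GLM with $\phi_i=\phi(\cdot+b)$ and $|a_i|\le R$. For the logistic loss no offset is needed, provided $n\lambda/R^2$ is fixed and $n$ is large enough.*

### 2.2 The role of random sampling

Take the example of Theorem 2 with one sample and repeat that sample $n$ times. This shows that Newton's method can fail whenever $\lambda<\delta R^2$. The next result shows that single refreshes in a fixed order do not give the gain of $n$ either, and that zero defect does not save Newton's method.

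**Theorem 3.** *(a) For every $n\ge6$ there is a GLM in $\mathbb R^2$ with $0\le\phi_i''\le2$, $\|a_i\|\le1$, $\lambda=1/25$ and bounded intercepts, on which Algorithm 1 with the cyclic order fails to converge from an open set of tables.*

*(b) There is a ridge probit problem with offsets and $n=3$ on which Newton's method fails to converge from an open set of points.*

By Theorem 1, SN converges globally on the problem in (b), and on the problem in (a) once $n\ge50$.

## 3 Stochastic Newton method with cubic regularization

> **Algorithm 2 (SCN [5], batch size one).** Run Algorithm 1 with a fixed $M>0$ in the models $m_i$.

### 3.1 Global convergence analysis

For smooth summands, any positive $M$ prevents escape to infinity, so we need no assumption on the intercepts. Put $\ell=\lfloor\log_2n\rfloor+1$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let every $f_i$ be $L$-smooth and let $M>0$. SCN converges globally if either*

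*(a) $n\ge\kappa-1$, or*

*(b) every $\nabla^2f_i$ is $H$-Lipschitz and $M\ge CHd\ell^6/n$.*

Part (a) puts no restriction on $M>0$, and part (b) puts none on $\kappa$.

**Theorem 5.** *(a) If $n<L/\mu-1$, then for every $M\ge0$ the method gets stuck on some one-dimensional problem with $\mu\le f_i''\le L$ and bounded intercepts.*

*(b) If $0<M\le H/(128n)$, then SCN gets stuck on some one-dimensional problem with smooth, strongly convex summands whose second derivatives are $H$-Lipschitz.*

So in fixed dimension, the comparison with MISO made in [5] gives the right threshold up to logarithms. We do not know whether the factor $d\ell^6$ can be removed.

# Supplementary Material

## A Proofs common to both algorithms

Let $\mathcal R(w)$ be the closure of the set of tables obtained from $w$ by finitely many maps $T_i$. By continuity, $v\in\mathcal R(w)$ implies $\mathcal R(v)\subseteq\mathcal R(w)$.

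For $A\subseteq\{1,\dots,n\}$, let $S_A(w)$ be the table obtained by replacing all entries indexed by $A$ with

$$y=\arg\min_x\Big[\sum_{j\in A}f_j(x)+\sum_{j\notin A}m_j(x;w_j)\Big].$$

Since $\nabla m_j(y;y)=\nabla f_j(y)$, we have $X(S_A(w))=y$. Call $A$ *solvable* if $S_A(w)\in\mathcal R(w)$ for all $w$. The empty set is solvable. The full set is solvable exactly when $w^\star\in\mathcal R(w)$ for all $w$.

We will also use

$$\langle\|u\|u-\|v\|v,u-v\rangle=\tfrac12(\|u\|+\|v\|)\big(\|u-v\|^2+(\|u\|-\|v\|)^2\big)\ge\tfrac12\|u-v\|^3.$$

Let $Q$ be a differentiable convex function plus $b$ terms of the form $\frac M6\|\cdot-z\|^3$, and let $y$ minimize $Q$. The inequality above gives $\langle\nabla Q(x),x-y\rangle\ge\frac{bM}4\|x-y\|^3$. Hence

$$\|\nabla Q(x)\|\ge\tfrac{bM}4\|x-y\|^2,\qquad Q(x)-Q(y)\ge\tfrac{bM}{12}\|x-y\|^3. \tag{5}$$

### A.1 Four lemmas

The first lemma is the local argument of [5]. We write $\mathbb E_k$ for expectation given the history up to $w^k$.

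**Lemma 1.** *For some $r>0$, the set $U=\{w:\max_i\|w_i-x^\star\|<r\}$ is invariant under every $T_i$. If $w^k\in U$, then $\mathcal W^k=\frac1n\sum_i\|w_i^k-x^\star\|^2$ satisfies $\mathbb E_k\mathcal W^{k+1}\le(1-\frac3{4n})\mathcal W^k$. After entering $U$, the tables converge to $w^\star$ almost surely.*

*Proof.* By continuity of the Hessians, we can choose $r$ so that $\|\nabla e_i(x^\star;z)\|\le\frac\mu2\|z-x^\star\|$ whenever $\|z-x^\star\|<r$. For $w\in U$, strong convexity gives

$$n\mu\|X(w)-x^\star\|\le\Big\|\sum_i\nabla m_i(x^\star;w_i)\Big\|=\Big\|\sum_i\nabla e_i(x^\star;w_i)\Big\|\le\frac\mu2\sum_i\|w_i-x^\star\|.$$

So $U$ is invariant and $\|x^{k+1}-x^\star\|^2\le\mathcal W^k/4$. The recursion follows from $\mathbb E_k\mathcal W^{k+1}=(1-\frac1n)\mathcal W^k+\frac1n\|x^{k+1}-x^\star\|^2$. It implies $\sum_k\mathcal W^k<\infty$ almost surely. ∎

**Lemma 2.** *Suppose $w^\star\in\mathcal R(w)$ for all $w$. For every compact set $K$ of tables there is $J$ such that each $w\in K$ is taken into $U$ by some sequence of $J$ refreshes. Moreover, almost surely either $w^k\to w^\star$ or $\|w^k\|\to\infty$.*

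*Proof.* The tables that some $J$ refreshes take into $U$ form an open set. These sets increase with $J$ and cover all tables, so one of them contains $K$.

Whenever $w^k\in K$, the conditional probability of ever entering $U$ is therefore at least $n^{-J}$. By Lévy's zero–one law, almost every trajectory that visits $K$ infinitely often enters $U$. Apply this to balls of integer radius and use Lemma 1. ∎

**Lemma 3.** *Let $A$ be solvable and let $i\notin A$. For a table $w$, put*

$$h=\sum_{j\in A}f_j+\sum_{j\notin A\cup\{i\}}m_j(\cdot;w_j).$$

*Suppose that for all $w$ and $z_0$, the iteration*

$$z_{p+1}=\arg\min_x\,[m_i(x;z_p)+h(x)] \tag{6}$$

*converges to $z^\star=\arg\min(f_i+h)$. Then $A\cup\{i\}$ is solvable.*

*Proof.* Take $z_0=w_i$. By induction on $p\ge1$, the table $(T_i\circ S_A)^p(w)$ has $z_p$ in all positions of $A\cup\{i\}$ and agrees with $w$ elsewhere. These tables lie in the closed set $\mathcal R(w)$ and converge to $S_{A\cup\{i\}}(w)$. ∎

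The gain of $n$ comes from (6). Only one model changes there, while the regularization of the other summands remains.

**Lemma 4.** *Iteration (6) converges to $z^\star$ in each of the following cases:*

*(a) $M=0$, the problem is a GLM, and $n\lambda>\delta(\phi_i)\|a_i\|^2$;*

*(b) $f_i$ is $L$-smooth and $L-\mu\le n\mu$;*

*(c) $\nabla^2f_i$ is $H$-Lipschitz and $(n-|A|)M>2(H+M)$.*

*Proof.* (a) Drop the index $i$. If $a=0$ the model is exact, so assume $a\ne0$ and put $\nu=n\lambda/\|a\|^2>\delta(\phi)$. The next iterate depends only on $s=a^\top z_p$, and does so continuously. Denote it by $Z(s)$, and set

$$N(s)=a^\top Z(s),\qquad u(s)=\phi'(s)+\phi''(s)(N(s)-s).$$

The function $g=h+\frac\lambda2\|\cdot\|^2$ is $n\lambda$-strongly convex, and $\nabla g(Z(s))=-u(s)a$. Hence

$$(u(t)-u(s))(N(s)-N(t))\ge n\lambda\|Z(s)-Z(t)\|^2\ge\nu(N(s)-N(t))^2. \tag{7}$$

For $s^\star=a^\top z^\star$ we have $Z(s^\star)=z^\star$, $N(s^\star)=s^\star$ and $u(s^\star)=\phi'(s^\star)$. We need two facts.

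(i) *If $s<s^\star$ then $N(s)>s$, and if $s>s^\star$ then $N(s)<s$.* Indeed, $N(s)\le s<s^\star$ would give $u(s)\le\phi'(s)\le u(s^\star)$, whereas (7) gives $u(s)>u(s^\star)$. The other case is symmetric.

(ii) *There are no $s<t$ with $N(s)\ge t$ and $N(t)\le s$.* Such a pair would satisfy

$$u(t)-u(s)\le\phi'(t)-\phi'(s)-(\phi''(s)+\phi''(t))(t-s)<\nu(t-s)\le\nu(N(s)-N(t)),$$

contradicting (7).

We conclude with an argument in the spirit of [1]. Let $s_{p+1}=N(s_p)$. We may assume that no term equals $s^\star$. Take $s_p<s^\star$ and let $s_{q+1}$ be the next term below $s^\star$, if there is one. If $q=p$, then $s_{q+1}>s_p$ by (i). Otherwise (i) gives $N(s_p)=s_{p+1}\ge s_q>s^\star$, and (ii) gives $s_{q+1}>s_p$. So the terms below $s^\star$ increase. Likewise, the terms above $s^\star$ decrease.

If one of these subsequences is finite, the orbit converges to a fixed point of $N$, which is $s^\star$ by (i). Otherwise they have limits $s_-\le s^\star\le s_+$. The orbit then crosses $s^\star$ infinitely often in both directions, so $N(s_-)=s_+$ and $N(s_+)=s_-$. By (ii), $s_-=s_+$. In all cases $z_{p+1}=Z(s_p)\to z^\star$.

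(b) Suppose $\Delta=z_{p+1}-z_p\ne0$. The objective in (6) is $n\mu$-strongly convex, so

$$(f_i+h)(z_{p+1})\le(f_i+h)(z_p)-\tfrac{n\mu}2\|\Delta\|^2+e_i(z_{p+1};z_p).$$

Also,

$$e_i(z_{p+1};z_p)\le\int_0^1(1-t)\,\Delta^\top\big(\nabla^2f_i(z_p+t\Delta)-\nabla^2f_i(z_p)\big)\Delta\,dt<\tfrac{n\mu}2\|\Delta\|^2,$$

because the quadratic form is continuous in $t$, is at most $n\mu\|\Delta\|^2$, and vanishes at $t=0$. Thus the continuous map (6) strictly decreases the coercive function $f_i+h$, except at its unique fixed point $z^\star$. The iterates are bounded and their values converge, so every limit point is $z^\star$.

(c) The objective in (6) contains $n-|A|$ cubic terms, and its gradient at $z^\star$ is $-\nabla e_i(z^\star;z_p)$. By (2) and (5),

$$\|z_{p+1}-z^\star\|^2\le\frac{2(H+M)}{(n-|A|)M}\|z_p-z^\star\|^2.\qquad∎$$

## B Proofs for Algorithm 1

### B.1 Proof of Theorem 1

Applying Lemmas 3 and 4 to one index after another shows that the full index set is solvable. Lemma 2 gives the first claim.

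If the intercepts are bounded, then by (3) all values of $X$ lie in a closed ball $\mathbb B$. Refreshing every index once takes any table into the compact set $\mathbb B^n$. By Lemma 2 there is $J$ such that every table can be taken into $U$ by $J$ refreshes. Therefore

$$\mathbb P(w^k\notin U)\le(1-n^{-J})^{\lfloor k/J\rfloor}.$$

Together with Lemma 1, this proves global convergence and gives

$$\mathbb E\|x^{k+1}-x^\star\|^2\le\max_{x\in\mathbb B}\|x-x^\star\|^2\;\mathbb P\big(w^{\lfloor k/2\rfloor}\notin U\big)+r^2\Big(1-\frac3{4n}\Big)^{k/2}.\qquad∎$$

### B.2 Proof of Theorem 2

Rescale $x$ so that $R=1$, and put $\nu=n\lambda$. The expression inside the bracket in Definition 3 is continuous on the connected set $\{s<t\}$. It exceeds $\nu$ somewhere, and it tends to $-\phi''(s)\le0$ as $t\downarrow s$. So it equals $\nu$ at some pair $s<t$.

Take $a_1=1$ and $a_j=0$ for $j\ge2$. With $y_1=w_1+b$ and $y=X(w)+b$, the equation for $X(w)$ is

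$$\phi'(y_1)+\phi''(y_1)(y-y_1)+\nu(y-b)=0.$$

Choose $b$ so that $(y_1,y)=(s,t)$ solves it. By the choice of the pair, so does $(t,s)$. Starting from $w_1=s-b$, every iterate lies in $\{s-b,t-b\}$. Neither point is $x^\star$, since $w_1=x^\star$ would give $X(w)=x^\star$.

For the logistic loss without offset, take $a_1=1$ and $a_j=-\varepsilon$ for $j\ge2$, where $\varepsilon=1/(n-1)$. Then $\sum_ia_i=0$ and $x^\star=0$. The function $\iota(t)=t\phi''(t)-\frac12\tanh(t/2)$ is odd, and it is decreasing because $\iota'(t)=t\phi'''(t)\le0$. It satisfies $|\iota(t)|\le\min\{\frac12,\frac{|t|}4\}$. By (3),

$$X(w)=\frac{\sum_ia_i\,\iota(a_iw_i)}{\nu+\sum_ia_i^2\phi''(a_iw_i)},\qquad\text{so}\qquad|X(w)|\le\frac1\nu.$$

By (4) there is $t>0$ with $|\iota(t)|>t(\nu+\phi''(t))$, and necessarily $t<1/\nu$. If $t\le|w_i|\le1/\nu$ for all $i$, then

$$|X(w)|\ge\frac{|\iota(t)|-\varepsilon/(4\nu)}{\nu+\phi''(t)+\varepsilon/4}\ge t$$

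for large $n$. These tables therefore form an invariant set. ∎

### B.3 Proof of Theorem 3

(a) Put $N=\lfloor n/2\rfloor\ge3$, $\alpha=\pi/N$, $s=\cos\alpha+\sin\alpha$ and $\beta=n\lambda+N/2$. Then $1<s\le1+\alpha$ and $\beta\alpha\le0.6\pi<2$. Write $p(\theta)=(\cos\theta,\sin\theta)$ and $p_j=p(j\alpha)$. For each $j=0,\dots,N-1$, introduce two consecutive samples with smooth even losses satisfying $0\le\phi''\le2$.

- The first has vector $p_j$. Its loss has $\phi''=1$ on a neighborhood of $[1,\infty)$ and $\phi'(1)=1-\beta(s-1)/2$. This is possible because that value lies in $(0,1)$.
- The second has vector $p(j\alpha-\pi/4)$. Its loss has $\phi''=0$ on a neighborhood of $[s/\sqrt2,\infty)$ and $\phi'(s/\sqrt2)=\beta\sin(\alpha)/\sqrt2$. This is possible because $0<\beta\sin\alpha<2s$.

If $n$ is odd, add a last sample with vector $0$. The intercepts are bounded, and $x^\star=0$ by symmetry.

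Suppose the entries of pair $j$ are $\pm p_j$ and $\pm sp_j$, for every $j$. Then the sum of Hessians in (3) is $n\lambda I+\sum_jp_jp_j^\top=\beta I$. Changing the first entry of pair $j$ from $-p_j$ to $p_j$ moves $X$ by $(s-1)p_j$. Changing the second from $-sp_j$ to $sp_j$ moves $X$ by

$$-\sqrt2\sin(\alpha)\,p(j\alpha-\pi/4)=p_{j+1}-sp_j.$$

These increments sum to $p_N-p_0=-2p_0$. Since $X$ is odd, the table with all signs negative has $X=p_0$.

From this table, one pass visits $p_0,sp_0,p_1,sp_1,\dots$ and reverses every sign. The next pass reverses them again, so the iterates are periodic with norm at least $1$. Small changes to the initial entries leave all models unchanged, which gives the open set.

(b) We use an active-set cycle from [2]. Let

$$K=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad c=(2,1,-3).$$

The leading minors of $K$ are $4,11,2$. So for small $\varepsilon>0$, the matrix $K-\varepsilon I$ is the Gram matrix of vectors $b_1,b_2,b_3$. Consider

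$$g(x)=\tfrac12\sum_i(c_i-b_i^\top x)_+^2+\tfrac\varepsilon2\|x\|^2.$$

Suppose the residuals $c_i-b_i^\top x$ are nonzero, and positive exactly for $i\in A$. The Newton step leads to $\sum_{i\in A}v_ib_i$, where $K_{AA}v=c_A$. The new residuals are $\varepsilon v_i$ for $i\in A$ and $c_i-K_{iA}v$ otherwise. For $A=\emptyset,\{1,2\},\{1,3\}$ they are, respectively,

$$(2,1,-3),\qquad\big(\tfrac{13\varepsilon}{11},-\tfrac{6\varepsilon}{11},\tfrac2{11}\big),\qquad\big(-\tfrac\varepsilon3,-\tfrac23,-\tfrac{2\varepsilon}3\big).$$

So the Newton map has a 3-cycle, and it is constant on small disjoint closed balls around the three points.

Now let $\phi$ be the probit loss and put $g_T(x)=T^{-2}\sum_i\phi(T(b_i^\top x-c_i))+\frac\varepsilon2\|x\|^2$. This is a multiple of a ridge probit objective. By the asymptotics in Section B.4, as $T\to\infty$ its gradient and Hessian converge to those of $g$, uniformly on the balls. For large $T$, its Newton map therefore sends each ball into the next. ∎

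### B.4 The logistic and probit losses

For the logistic loss, take endpoints $c\pm t$ and put $y=1/(\cosh c+\cosh t)$. Then $\phi'(c+t)-\phi'(c-t)=y\sinh t$. Differentiating in $t$ gives $\phi''(c+t)+\phi''(c-t)=y\cosh t-y^2\sinh^2t$. The expression in Definition 3 is thus

$$y\Big(\frac{\sinh t}{2t}-\cosh t\Big)+y^2\sinh^2t.$$

It is convex in $y$ and vanishes at $y=0$. Its positive part is therefore largest at the largest $y$, that is, at $c=0$. This gives the formula in (4), whose value we evaluated numerically. Both $\phi'(t)$ and $t\phi''(t)$ are bounded.

For the probit loss, $\phi'(t)=-\chi(-t)$, where $\chi=\Phi'/(1-\Phi)$. Sampford [15] proved that $0<\chi'<1$ and $\chi''>0$ on $\mathbb R$, so $\phi''$ is bounded and monotone. We have $\chi'(x)=\chi(x)(\chi(x)-x)$. As $x\to+\infty$, $\chi(x)=x+1/x+O(x^{-3})$, and hence $\chi'(x)=1+O(x^{-2})$. As $x\to-\infty$, both $\chi$ and $\chi'$ decay faster than any power. Thus $\chi(x)-x\chi'(x)$ is bounded. So the intercepts are bounded, with or without offsets.

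## C Proofs for Algorithm 2

Write $F=\sum_if_i$ and $\bar H=H+M$.

### C.1 Three lemmas

**Lemma 5.** *If every $f_i$ is $L$-smooth and $M>0$, then SCN almost surely visits a fixed compact set infinitely often.*

*Proof.* Let $V(w)=\min_x\sum_im_i(x;w_i)$. Evaluating the refreshed model at $X(w)$ gives $V(T_i(w))\le V(w)+e_i(X(w);w_i)$. Hence

$$\mathbb E_kV(w^{k+1})\le V(w^k)+\frac1n\sum_ie_i(x^{k+1};w_i^k). \tag{8}$$

With $t=\|x-z\|$, we have $e_i(x;z)\le\frac L2t^2-\frac M6t^3\le c-t$ for some constant $c$. Thus $V\ge F(x^\star)-nc$, and $V$ decreases by at least $1$ in expectation outside

$$K=\Big\{w:\frac1n\sum_i\|X(w)-w_i\|\le c+1\Big\}.$$

Summing (8) until the first visit to $K$ shows that $K$ is reached in finite expected time from every table. So it is visited infinitely often.

Finally, $\nabla F(X(w))=\sum_i\nabla e_i(X(w);w_i)$ and $\|\nabla e_i(x;z)\|\le Lt+\frac M2t^2$. So $\nabla F(X(w))$ is bounded on $K$. By strong convexity $X(w)$ is bounded there, and hence so is $w$. Since $K$ is closed, it is compact. ∎

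For the next two lemmas, assume that the Hessians are $H$-Lipschitz and that

$$nM\ge C_1\bar Hd\ell^6 \tag{9}$$

for a sufficiently large absolute constant $C_1$. In particular, $\ell\le n/2$ and $nM\ge8\bar H$. By Lemmas 3 and 4(c), the complement of any set $B$ with $|B|\ge n/4$ is solvable. This argument does not reach the full index set, since it needs the cubic terms of the entries in $B$. We therefore keep about half of the entries, solve for the others, and repeat.

Starting from any table $v^0$, we construct $v^1,v^2,\ldots\in\mathcal R(v^0)$ and write $y_s=X(v^s)$. The indices are grouped into *generations*, and initially they form a single one. Stage $s$ has three steps.

1. Pair the indices within each generation, leaving at most one unpaired.
2. Choose a set $B_s$ consisting of one index from each pair.
3. Set $v^{s+1}=S_{B_s^c}(v^s)$, and let the complement $B_s^c$ form a new generation.

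In one stage, a generation of size $b$ shrinks to size $\lfloor b/2\rfloor$, so it disappears within $\ell$ stages. There are thus at most $\ell$ generations at any time, and $|B_s|\ge(n-\ell)/2\ge n/4$ as required. For $s\ge\ell$, each entry of $v^s$ was last set to $y_a$ for some $a$ with $s-\ell<a\le s$.

Within stage $s$, write $e_i(y)=e_i(y;v_i^s)$, $e=\sum_ie_i$ and $e_B=\sum_{i\in B_s}e_i$. Then $y_s$ minimizes $F-e$, and $y_{s+1}$ minimizes $F-e_B$. Put

$$R_s=\max_i\|y_s-v_i^s\|,\qquad\rho_s=\|y_{s+1}-y_s\|.$$

**Lemma 6.** *There is an absolute constant $C_2$ such that, for any $\varepsilon\in(0,1]$, some choice of $B_s$ satisfies*

$$\big|e_B(y)-\tfrac12e(y)\big|\le\varepsilon\sum_i|e_i(y)|+\frac{C_2d\ell}\varepsilon\bar H(R_s+\rho_s)^3\qquad\text{for }y\in\{y_s,y_{s+1}\}.$$

*Proof.* Write $R=R_s$. Since $\nabla(F-e)(y_s)=0$, (2) gives $\|\nabla(F-e_B)(y_s)\|\le n\bar HR^2/2$. By (5) and $|B_s|M\ge2\bar H$, every choice of $B_s$ has $\rho_s^2\le nR^2$. If $R=0$, both sides of the claim vanish, so let $R>0$.

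Take an $(R/n^3)$-net $\mathcal N$ inside the ball of radius $nR$ around $y_s$, with $|\mathcal N|\le(3n^4)^d$. Put $\Lambda=\ln(4|\mathcal N|)=O(d\ell)$. Choose one index from each pair independently and uniformly. For $z\in\mathcal N$,

$$e_B(z)-\tfrac12e(z)=\sum_{\text{pairs }\{i,j\}}\pm\frac{e_i(z)-e_j(z)}2-\frac12\sum_{i\text{ unpaired}}e_i(z).$$

Let $b=\max_i|e_i(z)|$ and $\sigma=\sum_i|e_i(z)|$. The squares of the coefficients of the random signs sum to at most $b\sigma/2$. Hoeffding's inequality [10] states that $\mathbb P(|\sum_p\pm c_p|>t)\le2\exp(-t^2/(2\sum_pc_p^2))$. So the signed sum exceeds $\sqrt{\Lambda b\sigma}$ in absolute value with probability at most $1/(2|\mathcal N|)$. Hence some choice of $B_s$ satisfies, at every $z\in\mathcal N$,

$$\big|e_B(z)-\tfrac12e(z)\big|\le\sqrt{\Lambda b\sigma}+\frac{\ell b}2\le\varepsilon\sigma+\Big(\frac\Lambda{4\varepsilon}+\frac\ell2\Big)b.$$

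Now let $z$ be a net point nearest to $y\in\{y_s,y_{s+1}\}$. By (2), $b\le\frac43\bar H(R+\rho_s)^3$. Each $e_i$ is $2\bar Hn^2R^2$-Lipschitz on the ball, so $\sum_i|e_i(y)-e_i(z)|\le2\bar HR^3$. The claim follows. ∎

**Lemma 7.** *Under (9), $w^\star\in\mathcal R(v^0)$ for every table $v^0$.*

*Proof.* Choose each $B_s$ by Lemma 6 with $\varepsilon=1/(100\ell^2)$. Let $Q_s=F-e$ be the sum of the models at stage $s$, and define

$$F_s=F(y_s),\quad E_s=e(y_s),\quad D_s=Q_s(y_{s+1})-Q_s(y_s),\quad\eta_s=\max_{y\in\{y_s,y_{s+1}\}}\big|e_B(y)-\tfrac12e(y)\big|.$$

By (5), $D_s\ge nM\rho_s^3/12$. We show that $\sum_sD_s<\infty$.

*Descent up to the error $\eta_s$.* By definition, $e(y_{s+1})=E_s+F_{s+1}-F_s-D_s$. Since $y_{s+1}$ minimizes $F-e_B$,

$$F_{s+1}-F_s\le e_B(y_{s+1})-e_B(y_s)\le\tfrac12(F_{s+1}-F_s-D_s)+2\eta_s.$$

Therefore

$$F_{s+1}-F_s\le-D_s+4\eta_s,\qquad e(y_{s+1})\le E_s+4\eta_s. \tag{10}$$

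The refreshed models are exact at $y_{s+1}$, so

$$E_{s+1}=e_B(y_{s+1})\le\tfrac12E_s+3\eta_s. \tag{11}$$

*Bounding the error.* Let $s\ge\ell$ and $\bar D_s=\sum_{u=s-\ell+1}^sD_u$. Put

$$P_i(y)=\tfrac12\|y-v_i^s\|^2_{\nabla^2f_i(v_i^s)}+\tfrac M6\|y-v_i^s\|^3.$$

Convexity of $f_i$ gives $e_i\ge-P_i$, so $\sum_i|e_i|\le e+2\sum_iP_i$.

The function $\sqrt{P_i}$ is convex, being the Euclidean norm of two nonnegative convex functions. Consequently

$$P_i(y)-P_i(x)-\langle\nabla P_i(x),y-x\rangle\ge\big(\sqrt{P_i(y)}-\sqrt{P_i(x)}\big)^2.$$

Let $D_{i,u}\ge0$ denote the left side for the entry $v_i^u$, with $x=y_u$ and $y=y_{u+1}$. Each model differs from its $P_i$ by an affine function, and $\nabla Q_u(y_u)=0$. So $\sum_iD_{i,u}=D_u$.

Suppose entry $i$ was last set to $y_a$. It is the same in stages $a,\dots,s$, and $P_i(y_a)=0$. Telescoping $\sqrt{P_i}$ and applying Cauchy–Schwarz gives $P_i(y)\le\ell\sum_{u=a}^sD_{i,u}$ for $y\in\{y_s,y_{s+1}\}$. With (10) and $E_s^+=\max\{E_s,0\}$, we obtain at both points

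$$\sum_i|e_i(y)|\le E_s^++4\eta_s+2\ell\bar D_s.$$

Moreover,

$$(R_s+\rho_s)^3\le\Big(\sum_{u=s-\ell+1}^s\rho_u\Big)^3\le\frac{12\ell^2}{nM}\bar D_s.$$

By (9), for $C_1$ large enough the last term in Lemma 6 is at most $\bar D_s/(100\ell)$. The lemma then yields

$$96\,\eta_s\le E_s^++\frac3\ell\bar D_s. \tag{12}$$

*Summation.* All sums below run over $\ell\le s\le T$, and $O(1)$ denotes terms bounded independently of $T$. We have $\sum\bar D_s\le\ell\sum D_s+O(1)$, and (11) gives $\sum E_s^+\le6\sum\eta_s+O(1)$. So (12) gives $\sum\eta_s\le\frac1{30}\sum D_s+O(1)$. Since $F$ is bounded below, (10) now gives

$$\sum D_s\le\frac4{30}\sum D_s+O(1).$$

Hence $\sum_sD_s<\infty$, and so $\rho_s\to0$ and $R_s\to0$. Finally, $\|\nabla F(y_s)\|=\|\nabla e(y_s)\|\le n\bar HR_s^2/2\to0$. Thus $y_s\to x^\star$ and $v^s\to w^\star$. ∎

### C.2 Proof of Theorem 4

By Lemmas 2 and 5, SCN converges globally whenever $w^\star\in\mathcal R(w)$ for all $w$. In case (a) this follows from Lemmas 3 and 4(b).

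In case (b), take $C=3C_1$. If $M<2H$, then $\bar H<3H$, so (9) holds and Lemma 7 applies.

If $M\ge2H$, we use the usual majorization argument [6, 7]. Here $e_i(x;z)\le-\frac M{12}\|x-z\|^3$, so $V\ge F(x^\star)$. Summing (8) gives $\sum_k\sum_i\|x^{k+1}-w_i^k\|^3<\infty$ almost surely. By (2), $\nabla F(x^{k+1})=\sum_i\nabla e_i(x^{k+1};w_i^k)\to0$. Hence $w^k\to w^\star$. ∎

### C.3 Proof of Theorem 5

Let $f_1(x)=\frac\mu2x^2+g(x)$ and $f_j(x)=\frac\mu2x^2$ for $j\ge2$. Here $g\in C^2$ is even and convex, $g''=0$ outside $(-a,a)$, and $g'(a)=n\mu ca$, for parameters $a>0$ and $c>1$. Then $x^\star=0$ and the intercepts are bounded.

Put $I=\{x:a\le|x|\le(2c-1)a\}$. If all entries of $w$ lie in $I$, then $X(w)$ is the root of the increasing function

$$x\mapsto n\mu\,(x+ca\operatorname{sign}w_1)+\frac M2\sum_j|x-w_j|(x-w_j).$$

For $x\in I$, the second term is at most $8nMc^2a^2$ in absolute value. Suppose that

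$$8Mc^2a\le\mu(c-1). \tag{13}$$

Then the function changes sign on the interval with center $-ca\operatorname{sign}w_1$ and radius $(c-1)a$, which lies in $I$. So $X(w)\in I$. Consequently $|x^k|\ge a$ for all $k\ge1$ and every index sequence. It remains to choose the parameters.

(a) Take $1<c<(L-\mu)/(n\mu)$, and take $a$ small enough for (13). Since $n\mu ca<(L-\mu)a$, we can choose $g''$ smooth with values in $[0,L-\mu]$.

(b) Take $a=1$, $c=2$, $\mu=32M$ and $g''(x)=128nM(1-|x|)_+$. Then (13) holds and $g'(1)=64nM=n\mu ca$. The Lipschitz constant of $g''$ is $128nM\le H$. ∎
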